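# Coupling Designs Beyond Regression Adjustment: Exact Minimax Efficiency with Many Treatment Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic minimax risk in experiments whose treatment consists of $m$ independent, identically distributed factors. The sample size satisfies $m^r\ll n\ll m^{r+1}$ for a fixed integer $r$, outcomes obey an effect hierarchy, and the number of covariates is fixed. The factors may be two-level symmetric, uniform or Gaussian for any $r$, and may have any light-tailed distribution for $r\le2$. For estimating the average outcome under independent assignment, the best estimator removes the variance due to polynomial effects of degree at most $r$. A matched coupling design removes degrees up to $2r+1$ without adjustment. No design with the same marginals has a smaller limiting worst-case risk, with any estimator, even if it is response-adaptive. We obtain corresponding constants for main effects and interactions. The main tool is a coupling of $O(m^r)$ treatments that is almost perfectly dispersed through degree $2r+1$ and almost as good as independent sampling for every square-integrable function.

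## 1 Introduction

Suppose each of $n$ experimental units receives a treatment with $m$ components, such as the attributes of a résumé or the terms of a loan offer. The experimenter can reduce noise by coordinating the assignments, or by assigning independently and adjusting afterwards. For a binary treatment and a few covariates, these routes are equivalent to first order. Fine stratification and nonparametric adjustment reach the same efficiency bound (Armstrong, 2022; Bai et al., 2023).

Cytrynbaum and Sävje (2026) extend stratification to complex treatments. Their *coupling designs* match units into $k$-tuples and draw negatively dependent treatments within each tuple. They show that the gain is a weighted sum of products of dispersion and match quality. Their analysis leaves open how much dispersion a $k$-tuple can have when $m$ is large. They also ask whether non-exchangeable assignment, flexible marginals, ungrouped designs or response-adaptivity could bring further gains.

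We answer these questions, in the minimax sense, for product treatment distributions and sample sizes polynomial in $m$. In this regime design and adjustment are no longer equivalent. Our constructions cover symmetric two-level, uniform and Gaussian factors for every $r$, and all light-tailed factors for $r\le2$. There are three contributions.

1. In Section 3.1, we find the tuple size needed to disperse each degree. Tuples of size $Cm^r$ can have dispersion at least $1-\delta$ on all polynomials of degree $2r+1$, and at least $-\delta$ on every function. Conversely, a nearly harmless coupling with $k\ll m^{r+1}$ has almost no average dispersion on interactions of any fixed higher order.

2. In Section 3.2, we remove the need to choose one tuple size. A nested design gives degree $\ell$ the match quality of groups of size $O(m^{\lfloor\ell/2\rfloor})$, simultaneously for all $\ell\le2r+1$ and all finite populations.

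3. Section 4 contains the main result. Let $a_\ell$ be the largest variance that the outcome model allows at degree $\ell$, and let $\sigma^2$ bound the heterogeneity that covariates leave unexplained. For $m^r\ll n\ll m^{r+1}$ and factorial effects of order $j\le r$, the normalized minimax risk converges to
$$\sigma^2+a_{2r+2-j}\ \text{ under the best design},\qquad \sigma^2+a_{r+1}\ \text{ under independent assignment}.$$
Both limits are over all estimators. The first is over a class containing every response-adaptive design with the prescribed marginals, and a coupling design attains it.

### 1.1 Related Literature

Harshaw et al. (2024) bound the variance of the Gram–Schmidt walk design by a ridge regression loss. Cytrynbaum (2026) derives minimax rates over designs for a binary treatment, many covariates and an unadjusted estimator. Kramer et al. (2026) study high-dimensional treatments with the assignment mechanism taken as given. We optimize the design and the estimator jointly and obtain exact constants.

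It is classical that a polynomial can be integrated with fewer points than are needed to fit it. An orthogonal array of strength $t$ needs order $m^{\lfloor t/2\rfloor}$ rows (Rao, 1947), and binary BCH codes attain this order. Victoir (2004) and Kuperberg (2006) use these codes for cubature. Kuperberg attains Rao's order on the cube by writing each coordinate as a sum of signs, an idea we borrow. For Gaussian measure, his positive formulas use $O(m^{t-2})$ points for odd $t\ge3$, improved to $O(m^2)$ at $t=5$. Dillon (2025) attains Rao's order with signed weights. Owen (1992) and Tang (1993) study randomized orthogonal arrays. A sharp risk bound needs a further property: the variance at every higher degree must be almost that of independent sampling. We obtain this property together with Rao's order, equal weights and exact marginals.

Several other ingredients have precedents. Our treatment of odd degrees is related to the pseudorandom Cayley graphs without short odd cycles of Alon (1994) and Alon and Kahale (1998). For general factors we use the collinearity and norm arguments of Yekhanin and Dumer (2004). The rank–trace step in our lower bound is a vector-valued form of the Schur product inequality of Vybíral (2020), applied to quadrature by Hinrichs et al. (2021). The degree-$r$ barrier under independent assignment parallels the one for kernel regression in Ghorbani et al. (2021).

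## 2 Setting and Overview

### 2.1 Dispersion and Match Quality

The target marginal is $F=\nu^{\otimes m}$. Throughout, $\nu$ is a fixed distribution with mean zero, variance one, and a moment generating function that is finite near zero. We write $\|\cdot\|$ for the $L^2(F)$ norm, $L_0^2(F)$ for the mean zero functions, and $E_n$ for an average over units.

Polynomials are dense in $L^2(F)$. Let $P_{\le t}$ be the orthogonal projection onto those of total degree at most $t$. Set $P_{>t}=I-P_{\le t}$ and $P_\ell=P_{\le\ell}-P_{\le\ell-1}$. The interactions $d_S=\prod_{h\in S}d_h$ are orthonormal, and $d_S$ lies in the range of $P_{|S|}$.

Let $\Pi_k(F)$ be the exchangeable laws of $(D_1,\dots,D_k)$ with marginals $F$. For $G\in\Pi_k(F)$, define the self-adjoint *gain operator* on $L_0^2(F)$ by
$$\langle\phi,\Gamma_G\phi\rangle=k^{-1}\operatorname{Var}_G\Big(\sum_{i\le k}\phi(D_i)\Big).$$
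In the notation of Cytrynbaum and Sävje (2026), $\Gamma_G=I+(k-1)U_G$. Their dispersion is
$$\operatorname{Disp}_G(\phi)=1-\frac{\langle\phi,\Gamma_G\phi\rangle}{\|\phi\|^2}=-(k-1)\operatorname{Corr}_G(\phi(D_1),\phi(D_2)).$$
Independent sampling has dispersion zero, and exact integration has dispersion one.

For an estimator $\hat\theta=E_n[s_i(D_i)]$ and a partition into groups of size $k$, their match quality is
$$Q_k(s)=1-\frac{k}{k-1}\,\frac{E_n\operatorname{Var}_F(s_i-\bar s_i)}{E_n\operatorname{Var}_F(s_i)},$$
where $\bar s_i$ is the average function in the group of unit $i$. We set $Q_k(s)=1$ if the denominator vanishes.

Our constructions use the following condition. The lower bounds do not need it.

**Assumption 2.1.** The integer $r\ge0$ is fixed, and one of the following holds:

(a) $\nu$ is uniform on $\{-1,1\}$, uniform on an interval, or Gaussian.

(b) $r\le2$.

### 2.2 Partial Fold-Overs

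To see the construction, take two-level factors. A randomized BCH array with $O(m^r)$ rows has gain zero through degree $2r$ and gain close to one above it. The usual way to remove the next degree is a fold-over, which appends the negative of each row (Box and Wilson, 1951). This multiplies the gain at degree $\ell$ by $1+(-1)^\ell$, so it doubles the leading remaining variance.

Instead, append a copy in which each column is reversed independently with probability $(1+\tau)/2$. The multiplier becomes $1+(-\tau)^\ell$. After about $A\tau^{-(2r+1)}$ repetitions, the gain is about $e^{-A}$ at degree $2r+1$ and at most about $e^{A\tau}$ above it. Lower even degrees receive large multipliers, but their gain was already zero. Taking $A$ large and then $\tau$ small gives the desired profile, at a cost that does not depend on $m$.

Control of the higher degrees also makes the array stable under approximation. A Gaussian factor need only be close to a sum of signs, because the approximation error is never amplified.

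## 3 Dispersion with Many Factors

### 3.1 Critical Tuple Sizes

**Theorem 3.1 (Attainable Dispersion).** *Impose Assumption 2.1 and let $\delta\in(0,1)$. There is $C=C(\nu,r,\delta)$ such that, for all $m\ge1$ and $k\ge Cm^r$, some $G\in\Pi_k(F)$ has $\Gamma_G\preceq P_{>2r+1}+\delta I$. Equivalently, for every nonzero $\phi\in L_0^2(F)$,*
$$\operatorname{Disp}_G(\phi)\ge\frac{\|P_{\le2r+1}\phi\|^2}{\|\phi\|^2}-\delta .$$

The dispersed space has dimension of order $m^{2r+1}$, although the smallest such tuple contains only $O(m^{r+1})$ numbers.

For the converse, let $\overline{\operatorname{Disp}}_G(\ell)$ be the average of $\operatorname{Disp}_G(d_S)$ over $|S|=\ell$.

**Theorem 3.2 (Limits of Dispersion).** *Let $r\ge0$, $m\ge\ell\ge2r+2$ and $\delta\ge0$. If $G\in\Pi_k(F)$ has $\overline{\operatorname{Disp}}_G(2r+2)\ge-\delta$, then*
$$\big|\overline{\operatorname{Disp}}_G(\ell)\big|\le C(\nu,\ell)\Big(\delta+\frac{k}{m^{r+1}}\Big).$$

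Thus, among nearly harmless couplings, the critical tuple size for degree $\ell$ is $m^{\lfloor\ell/2\rfloor}$, whenever Assumption 2.1 holds with $r=\lfloor\ell/2\rfloor$.

**Remark 3.3 (Constrained Treatments).** Theorem 3.1 can be composed with a transport map. Suppose the treatment is a 1-Lipschitz image of $N(0,I_m)$. This includes a standard Gaussian conditioned on a convex set with nonempty interior (Caffarelli, 2000). For Gaussian $F$ we have $\sum_\ell\ell\|P_\ell f\|^2=E_F|\nabla f|^2$. Hence the tuple average of any 1-Lipschitz function of the treatment has variance at most $k^{-1}\{(2r+2)^{-1}+\delta\}$.

### 3.2 Nested Matching

Large tuples disperse more degrees but are harder to match. The next result shows that each degree need only pay for its own critical size. Write $s^\ell=(P_\ell s_i)_{i\le n}$ and $w_\ell(s)=E_n\|P_\ell s_i\|^2/E_n\operatorname{Var}_F(s_i)$.

**Theorem 3.4 (Nested Couplings).** *Impose Assumption 2.1 and let $\delta\in(0,1)$. For each $m$ there are integers $k_0\mid k_1\mid\dots\mid k_r$, with $2\le k_u\le C(\nu,r,\delta)m^u$, that have the following property. Given any nested partitions of the units into groups of these sizes, there is a design with marginals $F$ such that*
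$$1-\frac{\operatorname{Var}(\hat\theta)}{\operatorname{Var}_{iid}(\hat\theta)}\ \ge\ \sum_{\ell=1}^{2r+1}w_\ell(s)\,Q_{k_{\lfloor\ell/2\rfloor}}(s^\ell)-\delta$$
*and $\operatorname{Var}(\hat\theta)\le(1+\delta)\operatorname{Var}_{iid}(\hat\theta)$, for all $s_1,\dots,s_n\in L^2(F)$ that are not all constant.*

## 4 Efficiency Theory

### 4.1 Outcome Model and Designs

Fix $p\ge1$, $\sigma>0$ and a sequence $a_0\ge a_1\ge\dots\ge0$. We express the effect hierarchy through
$$\|f\|_a^2=\sum_{\ell\ge0}\|P_\ell f\|^2/a_\ell,$$
where $a_\ell=0$ requires $P_\ell f=0$. Units have arbitrary known covariates $X_i\in[0,1]^p$. The class $\mathcal M$ consists of the models
$$Y_i(d)=\mu(X_i,d)+e_i(d),\qquad \|\mu(x,\cdot)\|_a\le1,\qquad \|\mu(x,\cdot)-\mu(x',\cdot)\|\le|x-x'|.$$
The $e_i$ are independent, jointly measurable random functions with $Ee_i(d)=0$ and $E\|e_i\|^2\le\sigma^2$.

**Estimands.** Fix $j\ge0$. Let $H(d)=(d_S)_{|S|=j}$, a vector of length $J=\binom mj$. The estimand is
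$$\theta_n=E_nE_F[Y_i(D)H(D)].$$
For $j=0$ this is the average outcome under $F$. For $j=1$ it is the slope of the best linear approximation to the average dose-response, and for $j=2$ it collects the two-factor interactions. The risk of a design $G$ and estimator $\hat\theta$ is
$$R_n(G,\hat\theta)=\sup_{\mathcal M}\ \frac nJ\,E|\hat\theta-\theta_n|^2 .$$

**Designs.** A design repeatedly selects an untreated unit, assigns it a treatment in the support of $F$, and observes its outcome. Its choices may depend on covariates, earlier outcomes and independent randomization. Let
$$\mathcal T=\{d:\ \big||d|^2/m-1\big|\le m^{-1/4}\}.$$
Call a design *admissible* if $\Pr(D_i\notin\mathcal T)\le F(\mathcal T^c)$ for all $i$ and all models in $\mathcal M$. The condition excludes learning slopes from unusually extreme doses. Every design with marginals $F$ is admissible. With symmetric two-level factors, every design is admissible.

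### 4.2 Exact Minimax Risk

**Theorem 4.1 (Design and Adjustment).** *Fix $0\le j\le r$ with $a_j>0$. Let $m,n\to\infty$ with $n/m^r\to\infty$ and $n/m^{r+1}\to0$.*

*(a) Under Assumption 2.1,*
$$\inf_{G\ \mathrm{admissible}}\ \inf_{\hat\theta}\ R_n(G,\hat\theta)\longrightarrow\sigma^2+a_{2r+2-j}.$$
*The limit is attained by a matched-tuples coupling design that does not depend on $j$, $\sigma$ or $(a_\ell)$, with the estimator $E_n[Y_i(D_i)H(D_i)\mathbf 1(D_i\in\mathcal T)]$. The lower bound holds without Assumption 2.1.*

*(b) For independent assignment from $F$, without Assumption 2.1,*
$$\inf_{\hat\theta}\ R_n(G_{iid},\hat\theta)\longrightarrow\sigma^2+a_{r+1}.$$

With probability tending to one, the estimator in (a) trims no observation. We call the part of the risk above $\sigma^2$ the *excess risk*. The examples below take factors as in Assumption 2.1(a).

**Example 4.2 (Bounded Marginal Effects).** Take Gaussian factors, $a_0=1$ and $a_\ell=1/\ell$. The restriction on each response function is then $(E_Ff)^2+E_F|\nabla f|^2\le1$. For the average outcome, the excess risk is $1/(r+1)$ under the best adjustment and exactly half of that under the best design. Doubling the variance at degree $2r+2$, as a full fold-over does, would forfeit this entire improvement.

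**Example 4.3 (Geometric Hierarchy).** If $a_\ell=\rho^\ell$ with $0<\rho<1$ and $j=0$, design squares the excess risk, from $\rho^{r+1}$ to $\rho^{2r+2}$.

**Example 4.4 (Polynomial Responses).** Let $a_\ell=\mathbf 1(\ell\le t)$ with $t\ge j$, and let $n\asymp m^\gamma$ for a non-integer $\gamma>j$. Some admissible design has vanishing excess risk if and only if $\gamma>\lfloor(t+j)/2\rfloor$. Under independent assignment, some estimator does if and only if $\gamma>t$.

## 5 Concluding Remarks

With many treatment factors, coordinating assignments can achieve precision that no analysis of an independently randomized experiment recovers. Under Assumption 2.1, matching followed by an exchangeable coupling captures all of this advantage in the minimax sense.

Three limitations remain. Our constants are very large, since each partial fold-over multiplies the tuple size, so the results give limits rather than recommended group sizes. We do not determine the risk at the transitions $n\asymp m^r$. Finally, for $r\ge3$ and factors outside Assumption 2.1(a), we do not know whether the lower bound in Theorem 4.1(a) is attained.

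## Appendix A Proofs

Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\nu$, a finite list if $\nu$ has finite support. The products $p_\alpha(d)=\prod_hp_{\alpha_h}(d_h)$ with $|\alpha|\le t$ form an orthonormal basis for the range of $P_{\le t}$.

Call a quantity *negligible* if it is $O(m^{-A})$ for every $A$. An average of $m$ iid variables with all moments finite is within $O(m^{-1/2})$ of its mean in every $L^q$. By Markov's inequality, $F(\mathcal T^c)$ is negligible.

### A.1 Random Linear Arrays

Let $q$ be prime and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x/q)$. A *system* is a list of random vectors $c_1,\dots,c_M$ in a finite $\mathbb F_q$-vector space $V$. Draw an independent uniform $\epsilon\in\mathbb F_q^M$ and form the rows
$$B_v=(\epsilon_i+v(c_i))_{i\le M},\qquad v\in V^*.$$
In random order, they form an exchangeable coupling of $|V|$ uniform points of $\mathbb F_q^M$.

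The average of $\mathrm e(h\cdot B_v)$ over rows is $\mathrm e(h\cdot\epsilon)\mathbf 1(\sum_ih_ic_i=0)$. These averages are orthogonal for different $h$. The gain operator is therefore diagonal in the characters $h\ne0$, with eigenvalues
$$|V|\Pr\Big(\sum_ih_ic_i=0\Big).$$
In all our systems this depends only on the *weight* $\ell$ of $h$, its number of nonzero entries. We denote it by $\gamma(\ell)$. Taking the direct sum of independent systems multiplies their gains.

A *core* is a system obtained from a map $\psi$ from a set of size $N\ge3M$ into $V$. Sample $x_1,\dots,x_M$ without replacement and set $c_i=\lambda_i\psi(x_i)$, with independent uniform $\lambda_i\in\mathbb F_q^\times$. Put
$$\rho_v=E_{\lambda,x}\,\mathrm e(\lambda v(\psi(x))).$$

**Lemma A.1 (Higher Weights).** *If a core has $|\rho_v|\le1/3$ for all $v\neq0$, then for $1\le t\le\ell\le M$,*
$$|\gamma(\ell)-1|\le C_t\sum_{v\ne0}\max(|\rho_v|,N^{-1/2})^t,$$
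*where $C_t$ depends only on $t$.*

*Proof.* Fix $v$. Let $z_x=E_\lambda\mathrm e(\lambda v(\psi(x)))$ and $\kappa_\ell=E\prod_{i\le\ell}z_{x_i}$. By Fourier inversion, $\gamma(\ell)$ is the sum of $\kappa_\ell$ over $v$, and $v=0$ contributes one.

Since $z_x\in\{1,-1/(q-1)\}$, we have $z_x^2=\{(q-2)z_x+1\}/(q-1)$. Multiplying the product by $\sum_xz_x=N\rho_v$ and taking expectations gives
$$N\rho_v\kappa_\ell=(N-\ell)\kappa_{\ell+1}+\ell\,\frac{(q-2)\kappa_\ell+\kappa_{\ell-1}}{q-1}.$$
For $\ell\le N/3$, it follows that
$$|\kappa_{\ell+1}|\le\tfrac32\Big(|\rho_v||\kappa_\ell|+\frac\ell N\max(|\kappa_\ell|,|\kappa_{\ell-1}|)\Big).$$
Induction from $\kappa_0=1$ and $\kappa_1=\rho_v$ yields $|\kappa_\ell|\le C'_\ell\max(|\rho_v|,N^{-1/2})^\ell$. For $v\ne0$ the same inequality gives $|\kappa_{\ell+1}|\le\max(|\kappa_\ell|,|\kappa_{\ell-1}|)$. The bounds at $t$ and $t+1$ therefore control all later terms. ∎

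**Lemma A.2 (Nested Arrays).** *Let $\eta\in(0,1)$. Suppose $q=2$, or suppose $r\le2$ and $q$ is a prime that is sufficiently large in terms of $\eta$. For every $M$ there are systems in spaces $V_0,\dots,V_r$, each a coordinate projection of the next, such that*
$$\gamma_u(\ell)\le\mathbf 1(\ell>2u+1)+\eta\quad(1\le\ell\le M),\qquad |V_u|\le C(q,r,\eta)M^u,$$
*and $|V_u|/|V_{u-1}|\ge1/\eta$, where $V_{-1}=\{0\}$.*

*Proof.* The level-zero core is $\{0\}$, with gain one. The other cores use a field $\mathbb F_Q$ of characteristic $q$, with $Q>3M$ sufficiently large. All levels use the same $x_i$ and $\lambda_i$. We write $\operatorname{Tr}$ for traces to $\mathbb F_q$.

*Step 1: Binary cores.* For $q=2$ and level $u\ge1$, take
$$\psi(x)=(x,x^3,\dots,x^{2u-1}),\qquad x\in\mathbb F_Q^\times.$$
If a sum of $\ell\le2u$ such vectors at distinct points vanishes, then squaring shows that their first $2u$ power sums vanish. This contradicts the Vandermonde determinant. So $\gamma(\ell)=0$ for $1\le\ell\le2u$.

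The Weil–Carlitz–Uchiyama bound (Carlitz and Uchiyama, 1957) states that $|\sum_{x\in\mathbb F_Q}\mathrm e(\operatorname{Tr}f(x))|\le(\deg f-1)\sqrt Q$ when $\deg f$ is positive and prime to $q$. Hence $\rho_v=O(Q^{-1/2})$ for $v\neq0$. Since $|V|=Q^u$, Lemma A.1 gives $\gamma(\ell)=1+O(Q^{-1/2})$ uniformly over $\ell\ge2u+1$.

*Step 2: Cores for large $q$.* Take $Q$ to be an odd power of $q$, at least $q^{3q}$. At level one, use $\psi(x)=(1,x)$ for $x\in\mathbb F_Q$. Then $\gamma(1)=\gamma(2)=0$. For $v\ne0$ we have $\rho_v=0$, except for $q-1$ functionals with $\rho_v=-1/(q-1)$. By Lemma A.1, $\gamma(\ell)=1+O(q^{-2}+qQ^{-1/2})$ for $\ell\ge3$.

At level two, fix an $\mathbb F_q$-linear surjection $\pi=(\pi_1,\dots,\pi_q):\mathbb F_Q\to(\mathbb F_{q^3})^q$. Let $\mathrm N(y)=y^{1+q+q^2}$ be the norm to $\mathbb F_q$, and use
$$\psi(x)=\big(1,x,x^2,\mathrm N(\pi_1x),\dots,\mathrm N(\pi_qx)\big),\qquad |V|=q^{q+1}Q^2.$$
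The Vandermonde determinant gives $\gamma(\ell)=0$ for $\ell\le3$.

For weight four, fix nonzero $\lambda_1,\dots,\lambda_4$ and suppose $\sum_i\lambda_i\psi(x_i)=0$ at distinct points. Write $x_i=x_1+t_ih$ with $h=x_2-x_1$. Then $\sum_i\lambda_it_i^s=0$ for $s=0,1,2$. Eliminating $t_4$ gives
$$\lambda_4(\lambda_2+\lambda_3t_3^2)+(\lambda_2+\lambda_3t_3)^2=0.$$
This polynomial in $t_3$ has nonzero linear coefficient, so there are at most two choices of $(t_3,t_4)$. Their entries lie in $\mathbb F_{q^2}\cap\mathbb F_Q=\mathbb F_q$.

For $t\in\mathbb F_q$, the norm $\mathrm N(\pi_bx_1+t\pi_bh)$ is a polynomial of degree at most three in $t$, with cubic coefficient $\mathrm N(\pi_bh)$. Also $\sum_i\lambda_it_i^3\ne0$, again by Vandermonde. The norm coordinates thus force $\pi h=0$. There are at most $2Q^2q^{-3q}$ solutions, so
$$\gamma(4)\le\frac{q^{q+1}Q^2\cdot2Q^2q^{-3q}}{Q(Q-1)(Q-2)(Q-3)}\le4q^{1-2q}.\tag{A.1}$$

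For higher weights, consider three types of $v$.

- If $v$ involves $x^2$, expand the factor depending on $\pi x$ in additive characters. The character sum bound of Step 1, in degree two, gives $|\rho_v|\le C_qQ^{-1/2}$.
- If $v$ does not involve $x^2$ and its linear part is nonzero on $\ker\pi$, then $\rho_v=0$.
- Otherwise $v(\psi(x))=c+\sum_{b\le q}\{\operatorname{Tr}(\xi_b\pi_bx)+\zeta_b\mathrm N(\pi_bx)\}$.

For the third type, define $f(\xi,\zeta)=E_y\mathrm e(\operatorname{Tr}(\xi y)+\zeta\mathrm N(y))$, with $y$ uniform on $\mathbb F_{q^3}$. Then $f(\xi,0)=\mathbf 1(\xi=0)$. For $\zeta\neq0$, with $\partial_h$ the difference operator,
$$\sum_\xi|f(\xi,\zeta)|^4=E_{y,h,h'}\,\mathrm e(\zeta\,\partial_h\partial_{h'}\mathrm N(y))\le2q^{-3}.$$
To verify the inequality, let subscripts denote the three Galois conjugates. The second difference is affine in $y$, with linear part
$$y_1(h_2h'_3+h_3h'_2)+y_2(h_1h'_3+h_3h'_1)+y_3(h_1h'_2+h_2h'_1).$$
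The average over $y$ is zero unless all three coefficients vanish. For $h\ne0$, that would make the three ratios $h'_i/h_i$ sum to zero in pairs. As $q$ is odd, this forces $h'=0$. The event that $h=0$ or $h'=0$ has probability at most $2q^{-3}$, as claimed.

Consequently $|f|\le(2q^{-3})^{1/4}$ away from the origin, and $\sum_{(\xi,\zeta)\ne0}|f|^5\le3q^{-11/4}$. Jensen's inequality gives $|\rho_v|^5\le E_\lambda\prod_b|f(\lambda\xi_b,\lambda\zeta_b)|^5$. Treating the constant functionals separately, the sum of $|\rho_v|^5$ over nonzero $v$ of the third type is at most
$$(q-1)^{-4}+q\{(1+3q^{-11/4})^q-1\}=O(q^{-3/4}).$$
Lemma A.1 now gives $|\gamma(\ell)-1|\le Cq^{-3/4}+C_qQ^{-1/2}$ for all $\ell\ge5$.

*Step 3: Partial fold-overs.* Fix $A\ge1$ and $0<\tau\le1/(q-1)$. Give each nonzero element of $\mathbb F_q$ probability $(1+\tau)/q$, and give zero the remaining mass. Every nontrivial Fourier coefficient of this law equals $-\tau$.

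For $t=2u+1$, let $L=\lceil A/((q-1)\tau^t)\rceil$. The level-$u$ fold-over system has vectors in $\mathbb F_q^L$ with independent entries from this law. Its gain is $\{1+(q-1)(-\tau)^\ell\}^L$. Since $A\le L(q-1)\tau^t\le2A$,
$$\gamma(t-1)\le e^{2A/\tau}\ \ (t>1),\qquad\gamma(t)\le e^{-A},\qquad\gamma(\ell)\le e^{2A\tau}\ \ (\ell\ge t).\tag{A.2}$$

*Step 4: Assembly.* At level $u$, take the direct sum of the level-$u$ core and independent fold-over systems of levels $0,\dots,u$. Choose $A$ large. Then choose $\tau$ small if $q=2$, or choose $q$ large with $\tau=1/(q-1)$ otherwise. Finally take the smallest allowed $Q$ exceeding both $3M$ and a sufficiently large constant, so that $Q\le CM$.

For $\ell\le2u$ the core gain is zero, except when $q$ is odd, $u=2$ and $\ell=4$. In that case, (A.1) and (A.2) bound the total gain by $4q^{1-2q}e^{2Aq+4A\tau}$, which tends to zero as $q\to\infty$.

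For $\ell\ge2u+1$ the core gain is arbitrarily close to one. The fold-overs multiply it by at most $e^{-A+2uA\tau}$ at $\ell=2u+1$, and by at most $e^{2(u+1)A\tau}$ above. This proves the gain bounds. The size bound follows from $Q\le CM$, and $|V_u|/|V_{u-1}|\ge q^L\ge2^A$. ∎

### A.2 Proofs for Section 3

**Lemma A.3 (Transfer).** *Impose Assumption 2.1 and let $\eta>0$. Take $q=2$ in case (a) and any sufficiently large prime $q$ in case (b). There are an integer $b$, independent of $m$, and a joint law of $D\sim F$ and a uniform $B\in\mathbb F_q^{bm}$ with the following property. For $t\le2r+1$, every mean zero polynomial $g$ of degree at most $t$ has an approximation $\tilde g$, spanned by characters of weights $1,\dots,t$, such that*
$$E(g(D)-\tilde g(B))^2\le\eta^2\|g\|^2.$$

*Proof.* Start with one factor $Z\sim\nu$. For any $\varepsilon>0$ we find mean zero functions $f_s(B)$, of weight at most $s$, within $\varepsilon$ of $p_s(Z)$ in $L^2$ for $1\le s\le2r+1$.

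In case (a), $Z$ can be coupled with finite sums $S=\sum_{i\le b}\omega_i(-1)^{B_i}$ that converge to it in every moment. For two-level factors take $S=Z$. For uniform factors truncate the binary expansion. For Gaussian factors use the central limit theorem, Skorokhod's representation and the bounded moments of normalized sums of signs. Set $f_s=p_s(S)-Ep_s(S)$.

In case (b), take $b=1$ and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $Z$ be the $\nu$-quantile of $(B+U)/q$, with $U$ independent and uniform on $[0,1]$. Set $f_s=E[p_s(Z)\mid B]$. These histogram approximations converge in $L^2$ as $q\to\infty$.

Now use $m$ independent copies of this pair. Obtain $\tilde g$ by replacing each $p_s$ with $f_s$ in the expansion of $g$. Each basis function changes by at most $(1+\varepsilon)^t-1$ in $L^2$. The changes are orthogonal for multi-indices with different supports, by independence and centering. At most $2^t$ multi-indices share a support. The total error is therefore at most $2^{t/2}\{(1+\varepsilon)^t-1\}\|g\|$. ∎

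*Proof of Theorem 3.1.* Choose $q$ to satisfy Lemmas A.2 and A.3, and take $M=bm$. Given the rows of the level-$u$ array, draw one treatment per row, independently, from the conditional law of $D$ given $B$. This gives a coupling with marginals $F$ and size $k_u=|V_u|\le Cm^u$. Call its gain operator $\Gamma_u$.

Let $P=P_{\le2u+1}$, and let $\tilde P$ project onto characters of weights $1,\dots,2u+1$. Take $\phi\in L_0^2(F)$ with $\|\phi\|=1$, and put $T\phi=E[\phi(D)\mid B]$. The law of total variance and Lemma A.2 give
$$\langle\phi,\Gamma_u\phi\rangle\le(1-\|T\phi\|^2)+(\|T\phi\|^2-\|\tilde PT\phi\|^2+\eta)=1-\|\tilde PT\phi\|^2+\eta.$$
If $P\phi\neq0$, apply Lemma A.3 to $g=P\phi/\|P\phi\|$. Then
$$(1+\eta)\|\tilde PT\phi\|\ge E[\phi(D)\tilde g(B)]\ge\|P\phi\|-\eta.$$
Thus $\|\tilde PT\phi\|\ge\|P\phi\|-2\eta$, and in all cases $\|\tilde PT\phi\|^2\ge\|P\phi\|^2-4\eta$. We conclude that
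$$\Gamma_u\preceq P_{>2u+1}+5\eta I.\tag{A.3}$$

For general $k\ge k_r/\eta$, take $\lfloor k/k_r\rfloor$ independent copies at level $r$. Fill the remaining positions with iid draws and permute uniformly. The gain operator is $(1-\varepsilon)\Gamma_r+\varepsilon I$ with $\varepsilon\le\eta$. Taking $\eta=\delta/6$ finishes the proof. ∎

*Proof of Theorem 3.2.* Put $z_h=D_{1h}D_{2h}$ and $R=m^{-1}\sum_hz_h$. With $\mathsf e_\ell$ the elementary symmetric polynomial,
$$\overline{\operatorname{Disp}}_G(\ell)=-(k-1)\,E\,\mathsf e_\ell(z)\Big/\binom m\ell.$$
By Newton's identities, $\ell!\,\mathsf e_\ell(z)-(mR)^\ell$ is a fixed combination of products of power sums, each containing a power sum of degree at least two. Such a power sum of degree $s$ is bounded in absolute value by $|z|^s$. Young's inequality gives
$$|\ell!\,\mathsf e_\ell(z)/m^\ell-R^\ell|\le\tfrac12|R|^\ell+C|z|^\ell/m^\ell.\tag{A.4}$$
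The marginals alone imply $E|z|^\ell\le Cm^{\ell/2}$, by the Jensen and Cauchy–Schwarz inequalities.

Apply (A.4) at the even degree $t=2r+2$. The hypothesis yields $(k-1)ER^t\le C(\delta+k/m^{r+1})$. Since $|R|\le\max(|D_1|^2,|D_2|^2)/m$, the quantity $E[|R|^\ell\mathbf 1(|R|>2)]$ is negligible, uniformly in $G$. Hence $E|R|^\ell\le2^{\ell-t}ER^t+Cm^{-r-1}$. Applying (A.4) at degree $\ell$ proves the claim. ∎

*Proof of Theorem 3.4.* Use the level-$r$ coupling above, independently in each largest group. The row indices contain nested subspaces $V_0^*\subset\dots\subset V_r^*$. Identify their cosets with the nested groups of units through a uniformly random isomorphism of the two hierarchies. Each level-$u$ group has gain operator $\Gamma_u$, since the shift defining a coset is absorbed by $\epsilon$.

Let $A_u$ be the projection on $\mathbb R^n$ that averages within level-$u$ groups. Set $A_{-1}=I$, $A_{r+1}=0$, $k_{-1}=1$ and $\Gamma_{-1}=I$. Let $\Sigma$ be the operator on $\mathbb R^n\otimes L_0^2(F)$ with quadratic form $\operatorname{Var}(\sum_is_i(D_i))$. Its block for two units depends only on the smallest group containing both, and is zero if there is none. Therefore
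$$\Sigma=\sum_{u=0}^{r+1}(A_{u-1}-A_u)\otimes\Lambda_u$$
for some operators $\Lambda_u$. The first factors are nonzero, mutually orthogonal projections, so each $\Lambda_u\succeq0$.

Test $\Sigma$ on the normalized indicator of one level-$(u-1)$ group, tensored with any $\phi$. This gives $(1-k_{u-1}/k_u)\Lambda_u\preceq\Gamma_{u-1}$ for $u\le r$, and $\Lambda_{r+1}=\Gamma_r$. For small $\eta$, (A.3) then implies $\Lambda_u\preceq P_{>2u-1}+\delta I$ for every $u$. Summing,
$$\Sigma\preceq\sum_{\ell=1}^{2r+1}(I-A_{\lfloor\ell/2\rfloor})\otimes P_\ell+I\otimes P_{>2r+1}+\delta I.$$
The right side is at most $(1+\delta)I$. By the definition of match quality, $E_n\|((I-A_u)s^\ell)_i\|^2\le\{1-Q_{k_u}(s^\ell)\}E_n\|s_i^\ell\|^2$. Both claims follow. ∎

### A.3 Upper Bounds in Theorem 4.1

All error terms in this subsection are uniform over $\mathcal M$.

**Preliminaries.** Let $H^\circ=H\mathbf 1_{\mathcal T}$. Since $|H(d)|^2\le|d|^{2j}/j!$,
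$$\sup_d|H^\circ(d)|^2\le(1+o(1))J.\tag{A.5}$$
Put $\theta_n^\circ=E_nE_F[Y_iH^\circ]$. By Cauchy–Schwarz, $E|\theta_n^\circ-\theta_n|^2\le(a_0+\sigma^2)E_F[|H|^2\mathbf 1_{\mathcal T^c}]$, which is negligible. As $n=o(m^{r+1})$, we may replace $\theta_n$ by $\theta_n^\circ$.

The kernel $K_t(d,d')=\sum_{|\alpha|\le t}p_\alpha(d)p_\alpha(d')$ of $P_{\le t}$ satisfies
$$K_t(d,d)\le\Big(1+\sum_{h\le m}\sum_{1\le s\le t}p_s(d_h)^2\Big)^t.\tag{A.6}$$
Thus each moment of $K_t(D,D)$ grows polynomially in $m$, and $K_t(D,D)\le Cm^t$ outside a set of negligible probability.

Choose an even $k\sim(nm^r)^{1/2}$, so that $m^r\ll k\ll n$. Divide $[0,1]^p$ into equal cubes whose number tends to infinity but is $o(n/k)$. Form as many $k$-tuples as possible within each cube. Only $o(n)$ units are left over.

**Part (a).** Since $k/m^r\to\infty$, Theorem 3.1 supplies couplings with $\delta\to0$. Use them independently across tuples, and assign the leftover units independently. Define the quadratic form
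$$\mathcal V(f)=\frac nJ\sum_{|S|=j}\operatorname{Var}\big(E_n[f_i(D_i)H_S^\circ(D_i)]\big).$$
By exchangeability, the covariance operator of a tuple is $\Gamma_G$ on functions common to its members and $(kI-\Gamma_G)/(k-1)$ on within-tuple contrasts. Both are at most $(1+o(1))I$. With (A.5), this gives
$$\mathcal V(f)\le(1+o(1))E_n\|f_i\|^2.\tag{A.7}$$
Conditioning on the residual functions, the normalized mean squared error for $\theta_n^\circ$ is $\mathcal V(\mu)+E\mathcal V(e)$. The second term is at most $\sigma^2+o(1)$.

In $\mathcal V(\mu)$, replace each matched unit's function by the one at its cube's center, and each leftover function by zero. By (A.7) and the Lipschitz condition, the change is $o(1)$. Theorem 3.1 now gives
$$\mathcal V(\mu)\le\sup_{\|f\|_a\le1}\frac1J\sum_S\|P_{>2r+1}(fH_S^\circ)\|^2+o(1).$$
Write $f=f_0+f_1$ with $f_0=P_{\le2r+1-j}f$. Since $f_0H_S$ has degree at most $2r+1$,
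$$P_{>2r+1}(fH_S^\circ)=P_{>2r+1}\big(f_1H_S^\circ-f_0H_S\mathbf 1_{\mathcal T^c}\big).$$
The second term is negligible, by $f_0(d)^2\le a_0K_{2r+1}(d,d)$ and (A.6). The first contributes at most $(1+o(1))\|f_1\|^2$, and $\|f_1\|^2\le a_{2r+2-j}$. ∎

**Part (b).** Assign all treatments independently. Split each tuple into halves, giving two folds. For a matched unit $i$, let $I(i)$ be the opposite half of its tuple and set
$$\hat f_i=\frac2k\sum_{i'\in I(i)}Y_{i'}(D_{i'})\,K_r(D_{i'},\cdot)\,\mathbf 1\{K_r(D_{i'},D_{i'})\le Cm^r\},\qquad f_i^*=P_{\le r}\mu(X_i,\cdot).$$
Set both functions to zero for leftover units. The variance of $\hat f_i$ in $L^2(F)$ is $O(m^r/k)$. Its bias for $f_i^*$ is $o(1)$, by the Lipschitz condition and (A.6). Hence $E\|\hat f_i-f_i^*\|^2=o(1)$.

Use the estimator $E_n[(Y_i-\hat f_i)(D_i)H^\circ(D_i)+E_F(\hat f_iH^\circ)]$. If $\hat f_i$ were replaced by $f_i^*$, its normalized mean squared error for $\theta_n^\circ$ would be at most
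$$(1+o(1))E_nE\|Y_i-f_i^*\|^2\le\sigma^2+a_{r+1}+o(1).$$
The replacement error is a sum over the two folds. Given the opposite fold, the terms of a fold are independent and centered. By (A.5), their normalized second moment is $o(1)$. ∎

### A.4 Lower Bounds in Theorem 4.1

**Reduction to a Gaussian prior.** Let $t=2r+2-j$ for part (a) and $t=r+1$ for part (b). Fix $\eta\in(0,1)$ and put $\bar a=(1-\eta)a_t$. Draw a model from the prior
$$\mu(x,d)=\beta'H(d)+\sqrt{\bar a}\,g(d),\qquad\beta\sim N(0,(nJ)^{-1/2}I_J).$$
Here $g$ is an independent centered Gaussian polynomial of degree at most $t$, chosen below so that
$$\|g\|^2\to_p1,\qquad\frac nJE|E_F[gH]|^2\to0.\tag{A.8}$$
For residuals, take $e_i(d)=\sigma\xi_i\omega(d)$ with iid standard normal $\xi_i$ and $\omega(d)=\prod_{h\le m}\operatorname{sgn}(d_h)$, where $\operatorname{sgn}(0)=1$. Every observation then has fresh $N(0,\sigma^2)$ noise. Both signs have positive probability under $\nu$, so each entry of $E_F[\omega H]$ is exponentially small in $m$. Together with (A.8), this gives
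$$\frac nJE|\theta_n-\beta|^2\to0.\tag{A.9}$$

Since $j\le r$, we have $E|\beta|^2=(J/n)^{1/2}\to0$. Monotonicity of $(a_\ell)$ gives $\|\mu\|_a\le|\beta|/\sqrt{a_j}+\sqrt{1-\eta}\,\|g\|$. The event $\mathcal A$ that the model belongs to $\mathcal M$ therefore has probability tending to one.

The assignment rule contributes only likelihood factors that are free of $(\beta,g)$. So the posterior of $\beta$ is Gaussian, with the same covariance $V$ as if the realized treatments had been fixed in advance. We show below that
$$\frac nJ\operatorname{tr}V\ge\sigma^2+\bar a-o_p(1).\tag{A.10}$$

This suffices. Fix $0<c<\sigma^2+\bar a$ and $K>3c$, and let $L=(n/J)|\hat\theta-\beta|^2$. Anderson's (1955) inequality says that shifting a centered Gaussian vector makes its norm stochastically larger. A centered Gaussian $Z$ with $E|Z|^2=c$ has $E|Z|^4\le3c^2$, so $E\min(|Z|^2,K)\ge c-3c^2/K$. Apply these facts to the posterior, scaling it down if necessary. They give
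$$E[L\mathbf 1_{\mathcal A}]\ge E\min(L,K)-K\Pr(\mathcal A^c)\ge c-3c^2/K-o(1).$$
By (A.9) and Minkowski's inequality, $\liminf R_n\ge c-3c^2/K$. Let $K\to\infty$, then $c\uparrow\sigma^2+\bar a$, then $\eta\downarrow0$.

**Part (a).** Let $u(d)=d/\sqrt m$ and $g(d)=\langle W,u(d)^{\otimes t}\rangle$, where the tensor $W$ has iid standard normal entries. For independent $D,D'\sim F$, we have $E\langle u(D),u(D')\rangle^{2t}=O(m^{-t})$. Hence
$$E\|g\|^2=E|u(D)|^{2t}\to1,\qquad\operatorname{Var}\|g\|^2=2E\langle u(D),u(D')\rangle^{2t}\to0.$$
Orthonormality gives $E(H(D)'H(D'))^2=J$. By Cauchy–Schwarz,
$$\frac nJE|E_F[gH]|^2=\frac nJE\big[\langle u(D),u(D')\rangle^tH(D)'H(D')\big]=O(nm^{-(t+j)/2})=O(n/m^{r+1}).$$
This verifies (A.8).

By admissibility, all treatments lie in $\mathcal T$ with probability at least $\Pr(\mathcal A)-nF(\mathcal T^c)\to1$. Fix any such treatments, and write $H_i=H(D_i)$ and $u_i=u(D_i)$. The posterior mean of $\beta$ is $\sum_iw_iY_i$ for some $w_i\in\mathbb R^J$. Using Euclidean norms for matrices and tensors,
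$$\operatorname{tr}V=(nJ)^{-1/2}\Big|I-\sum_iw_iH_i'\Big|^2+\bar a\Big|\sum_iw_i\otimes u_i^{\otimes t}\Big|^2+\sigma^2\sum_i|w_i|^2.\tag{A.11}$$
Set $x=J^{-1}\sum_iw_i'H_i$ and $y=\{(n/J)\sum_i|w_i|^2\}^{1/2}$. By (A.5) and Cauchy–Schwarz,
$$|x|\le J^{-1}\sum_i|w_i'H_i|\le(1+o(1))y.\tag{A.12}$$

Embed $\mathbb R^J$ isometrically in $(\mathbb R^m)^{\otimes j}$ by placing $w_S/\sqrt{j!}$ at each ordering of $S$. Call the embedding $\iota$. It satisfies $\langle\iota w,u(d)^{\otimes j}\rangle=(j!/m^j)^{1/2}w'H(d)$. Because $j+t=2r+2$, the middle tensor in (A.11) has the same norm as the square matrix
$$M=\sum_i\big(\iota w_i\otimes u_i^{\otimes(r+1-j)}\big)\big(u_i^{\otimes(r+1)}\big)'.$$
This matrix has rank at most $n$, so $|M|^2\ge(\operatorname{tr}M)^2/n$. By (A.12) and the definition of $\mathcal T$,
$$\operatorname{tr}M=(j!/m^j)^{1/2}\sum_i|u_i|^{2(r+1-j)}w_i'H_i=\sqrt J\,\{x+o(1)y\}.$$
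The first squared norm in (A.11) is likewise at least $J(1-x)^2$. Therefore
$$\frac nJ\operatorname{tr}V\ge\sqrt{n/J}\,(1-x)^2+\bar a\{x+o(1)y\}^2+\sigma^2y^2,$$
uniformly over treatments in $\mathcal T$. If the right side is at most $\sigma^2+\bar a$, then $y=O(1)$ and $x=1+o(1)$. In that case (A.12) gives $y\ge1-o(1)$, so the right side is at least $\sigma^2+\bar a-o(1)$. This proves (A.10). ∎

**Part (b).** Let $N=\binom mt$ and $g(d)=N^{-1/2}\sum_{|S|=t}W_Sd_S$, with iid standard normal $W_S$. Since $t>j$, we have $E_F[gH]=0$, and (A.8) follows from the law of large numbers.

Let $\mathbf H$ have rows $H_i'$, and let $\mathbf K$ have entries $N^{-1}\sum_{|S|=t}(D_i)_S(D_{i'})_S$. Both $\mathbf K_{11}$ and $|H_1|^2/J$ are U-statistics of fixed order, with mean one, in the squared coordinates of $D_1$. They therefore converge to one in every $L^q$.

Orthonormality gives $E[\mathbf K_{12}H_2\mid D_1]=0$ and $E[\mathbf K_{12}^2\mid D_2]=\mathbf K_{22}/N$. Since $n/N\to0$,
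$$E|(\mathbf K-I)\mathbf H|^2=nE[(\mathbf K_{11}-1)^2|H_1|^2]+\frac{n(n-1)}NE[\mathbf K_{22}|H_2|^2]=o(nJ).$$
Put $\Omega=\bar a\mathbf K+\sigma^2I$, so that $\Omega^{-1}\preceq\sigma^{-2}I$. The identity
$$(\sigma^2+\bar a)\Omega^{-1}\mathbf H=\mathbf H-\bar a\,\Omega^{-1}(\mathbf K-I)\mathbf H,$$
together with $|\mathbf H|^2=nJ(1+o_p(1))$, gives $\operatorname{tr}(\mathbf H'\Omega^{-1}\mathbf H)=nJ\{(\sigma^2+\bar a)^{-1}+o_p(1)\}$.

Finally, $V^{-1}=\sqrt{nJ}\,I+\mathbf H'\Omega^{-1}\mathbf H$ and $\operatorname{tr}V\ge J^2/\operatorname{tr}V^{-1}$. Thus
$$\frac nJ\operatorname{tr}V\ge\Big\{\sqrt{J/n}+(\sigma^2+\bar a)^{-1}+o_p(1)\Big\}^{-1},$$
which proves (A.10) and completes the proof of Theorem 4.1. ∎
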